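# A SQUARE-ROOT LAW FOR POLYNOMIAL ACCELERATION OF THE CGW SPLITTING OF ROW AND COLUMN DIAGONALLY DOMINANT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Concus–Golub–Widlund (CGW) method for real matrices that are diagonally dominant by rows and columns after a symmetric diagonal scaling. These include all singular irreducible positive semidefinite M-matrices. Arithmetic is exact, and errors are measured in the seminorm of the symmetric part. For rank $d$, the method reduces the error by a factor $\eta$ within $2+1.525\sqrt{d\ln(2/\eta)}$ steps. On a directed cycle, every polynomial acceleration of the same splitting needs $(\sqrt2-o(1))\sqrt{d\ln(1/\eta)}$ steps for a suitable right-hand side, as $\eta\to0$ with $\ln(1/\eta)=o(d)$. For nonsingular positive definite M-matrices no bound of order $o(d)$ is possible.

## §1. Introduction

Conservative upwind schemes for incompressible transport with periodic boundary conditions produce singular nonsymmetric M-matrices with zero row and column sums. So do Markov chains scaled by their stationary distribution. Cao [4] showed that the method of Concus, Golub and Widlund [8, 14] applies to a class of singular systems containing these, and he extended Eisenstat's error bound [9] to that class. The bound depends on the spectral radius $\Lambda$ of the iteration matrix. In the examples above $\Lambda$ can be proportional to the order $n$. The bound then allows a multiple of $n\ln(1/\eta)$ steps for an error reduction $\eta$.

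The best estimate in terms of $n$ alone that we know of follows from work of Cohen et al. [6]. For Laplacians of weighted Eulerian digraphs they proved that the squared moduli of the eigenvalues of the iteration matrix sum to $O(n^2)$, and they observed that this helps conjugate gradients in exact arithmetic. Deflating the largest eigenvalues gives $O((n\ln(1/\eta))^{2/3})$ steps. Other superlinear estimates depend on an underlying differential operator [1, 11] or on a limiting eigenvalue distribution [2].

Here we find how far Cao's bound can be improved for matrices that are diagonally dominant by rows and columns, up to symmetric diagonal scaling. For rank $d$ and $\eta\le1/2$, the worst-case number of steps has exact order
$$\min\{d,\sqrt{d\ln(1/\eta)}\}.$$
This holds both for the CGW method and for the best polynomial acceleration of its splitting. When $1\ll\ln(1/\eta)\ll d$, our upper and lower bounds differ asymptotically by less than 8 percent. For unweighted Eulerian digraphs with a given number of arcs, the constants agree in the corresponding range. The upper bound combines a theorem of Eremenko and Fryntov [10] with an argument adapted from Christiansen, Simon and Zinchenko [5].

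All results are for real systems in exact arithmetic, and the lower bounds concern polynomial accelerations of this splitting only. Eulerian Laplacian systems can be solved in nearly linear time by other methods [7].

We keep the notation of [4]. Thus $E^n$ and $E^{n\times n}$ are the real vectors and matrices, and $\mathcal N(A)$, $\mathcal R(A)$ and $A^+$ are the null space, range and Moore–Penrose inverse of $A$. The set $\mathcal P_\nu$ consists of the real polynomials $q$ of degree $\le\nu$ with $q(1)=1$. A matrix $A$, symmetric or not, is positive semidefinite (PSD) if $(x,Ax)\ge0$ on $E^n$. We write $e$ for the vector of ones, $e_k$ for the coordinate vectors, and $y_+=\max\{y,0\}$.

## §2. The CGW Method and Diagonally Dominant Matrices

Let $A\in E^{n\times n}$ have rank $d\ge1$, and consider
$$Ax=b,\qquad b\in\mathcal R(A). \tag{2.1}$$
The CGW splitting is
$$A=M-N,\qquad M=\tfrac12(A+A^T),\qquad N=\tfrac12(A^T-A).$$
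As in [4, §4], we assume throughout that
$$A\text{ is PSD},\qquad \mathcal N(M)=\mathcal N(A)=\mathcal N(A^T). \tag{2.2}$$

Put $\|x\|_M^2=(x,Mx)$. This defines a norm on the $d$-dimensional space $\mathcal R(M)$, where $T=M^+N$ is skew-adjoint for the corresponding inner product. We always regard $T$ as acting on $\mathcal R(M)$. Its nonzero eigenvalues, with multiplicity, are
$$\pm is_j,\qquad s_1\ge\dots\ge s_J>0,\qquad s_j=\cot\varphi_j,\quad 0<\varphi_j<\pi/2. \tag{2.3}$$

For an iterate $x^\nu$, let $\varepsilon^\nu$ be the orthogonal projection of $x^\nu-A^+b$ onto $\mathcal R(M)$, and let
$$\delta^\nu=M^+(b-Ax^\nu)=-(I-T)\varepsilon^\nu.$$
We assume $\varepsilon^0\ne0$. A *polynomial acceleration* is any choice of
$$x^\nu\in x^0+\operatorname{span}\{\delta^0,T\delta^0,\dots,T^{\nu-1}\delta^0\}.$$
It leaves the component of $x^0$ in $\mathcal N(A)$ unchanged and gives $\varepsilon^\nu=q(T)\varepsilon^0$ with $q\in\mathcal P_\nu$. The polynomial may depend on $A$, $b$ and $x^0$.

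**Iterative Scheme** (CGW method):
$$
\begin{aligned}
x^{\nu+1}&=\rho_{\nu+1}(x^\nu+\delta^\nu)+(1-\rho_{\nu+1})x^{\nu-1},\\
\rho_1&=1,\qquad \rho_{\nu+1}=\Big[1+\frac{\|\delta^\nu\|_M^2}{\rho_\nu\|\delta^{\nu-1}\|_M^2}\Big]^{-1}.
\end{aligned}\tag{2.4}
$$
Once $\delta^\nu=0$, all later iterates are taken equal to $x^\nu$.

**Lemma 2.1** ([9]; [4, Theorems 4.1 and 4.2]). *The vectors $\delta^\nu$ of (2.4) are mutually $M$-orthogonal, so $\varepsilon^\nu=0$ for $\nu\ge d$. If $q\in\mathcal P_\nu$ and $q(-1)=(-1)^\nu$, then*
$$\|\varepsilon^\nu\|_M\le\|q(T)\varepsilon^0\|_M .$$

With $\Lambda$ the spectral radius of $T$, the bound of [4, Theorem 4.3] is
$$\|\varepsilon^\nu\|_M\le\frac{2\tilde r^{\nu/2}}{1+(-1)^\nu\tilde r^\nu}\|\varepsilon^0\|_M,\qquad \tilde r=\frac{\sqrt{1+\Lambda^2}-1}{\sqrt{1+\Lambda^2}+1}. \tag{2.5}$$

**Definition 2.1.** *A real matrix is row and column diagonally dominant (RCDD) if, for every $k$,*
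$$a_{kk}\ge R_k\equiv\sum_{l\ne k}|a_{kl}|,\qquad a_{kk}\ge R'_k\equiv\sum_{l\ne k}|a_{lk}|.$$
*The class $\mathcal D_d$ consists of the matrices $A$ of rank $d$, of any order, such that $DAD$ is RCDD for some positive diagonal $D$. The class $\mathcal S_n$, $n\ge2$, consists of the singular irreducible PSD M-matrices of order $n$.*

The scheme (2.4) does not need to know $D$.

**Lemma 2.2.** *Every $A\in\mathcal D_d$ satisfies (2.2), and $\mathcal S_n\subset\mathcal D_{n-1}$.*

*Proof.* Condition (2.2) is invariant under $A\mapsto DAD$, so let $A$ be RCDD. Then
$$(x,Ax)=\sum_k\Big(a_{kk}-\frac{R_k+R'_k}{2}\Big)x_k^2+\frac12\sum_{k\ne l}|a_{kl}|\,(x_k+\operatorname{sgn}(a_{kl})x_l)^2\ge0.$$
If $Mx=0$, every term vanishes. Hence $a_{kl}x_l=-|a_{kl}|x_k$ for $l\ne k$, and $(Ax)_k=(a_{kk}-R_k)x_k=0$. Also $A^Tx=2Mx-Ax=0$. Conversely, $Ax=0$ or $A^Tx=0$ implies $(x,Mx)=0$, and so $Mx=0$.

A singular irreducible M-matrix has rank $n-1$ and a positive null vector $u$ [3, Chapter 6]. If it is PSD, then $Mu=0$, and hence $A^Tu=0$. With $D=\operatorname{diag}(u)$, the matrix $DAD$ has zero row and column sums and nonpositive off-diagonal entries. It is therefore RCDD. ∎

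**Example** (directed cycle). Let $(Px)_k=x_{k-1}$, with indices modulo $n$, and let $C_n=I-P\in\mathcal S_n$. For this matrix $2M=C_n^TC_n$ and $2N=C_n^T(I+P)$. Therefore
$$\|y\|_M^2=\tfrac12\|C_ny\|_2^2,\qquad (I-P)Ty=(I+P)y\qquad(y\perp e). \tag{2.6}$$
The eigenvalues of $T$ are $i\cot(\pi k/n)$, $1\le k<n$. Thus $\Lambda=\cot(\pi/n)$, and the factor in (2.5) decays only like $e^{-\pi\nu/n}$.

## §3. Error Bounds for the Conjugate Gradient Acceleration

In this section $\varepsilon^\nu$ is produced by (2.4), and $\nu\ge1$. We first show that diagonal dominance restricts the angles in (2.3).

**Lemma 3.1.** *If $A\in\mathcal D_d$, then the polynomial*
$$F(z)=(1+z)^{d-2J}\prod_{j=1}^J(1-ze^{2i\varphi_j})(1-ze^{-2i\varphi_j})$$
*has nonnegative coefficients.*

*Proof.* Choose a positive definite principal submatrix $M_0$ of $M$ of order $d$. Let $A_0$, $N_0$, $D_0$ be the corresponding submatrices of $A$, $N$, $D$.

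The associated coordinate subspace is a complement of $\mathcal N(M)$. Orthogonal projection maps it bijectively onto $\mathcal R(M)$ and, by (2.2), preserves the forms $(x,My)$ and $(x,Ny)$. Hence $M_0^{-1}N_0$ is similar to $T$. Since $A_0+zA_0^T=(1+z)M_0-(1-z)N_0$, we obtain
$$\det(A_0+zA_0^T)=\det M_0\,(1+z)^{d-2J}\prod_j\big[(1+z)^2+s_j^2(1-z)^2\big].$$
The bracket equals $(1+s_j^2)(1-2z\cos2\varphi_j+z^2)$. So the determinant is a positive multiple of $F(z)$.

By linearity in each row,
$$\det(A_0+zA_0^T)=\sum_{\alpha\subset\{1,\dots,d\}}z^{|\alpha|}\det B_\alpha,$$
where $B_\alpha$ takes the rows with index in $\alpha$ from $A_0^T$ and the others from $A_0$. The real matrix $D_0B_\alpha D_0$ is diagonally dominant by rows and has a nonnegative diagonal. By Gershgorin's theorem it has no negative eigenvalue, so $\det B_\alpha\ge0$. ∎

For Eulerian digraphs this determinant is, up to the sign of the variable, the Alexander polynomial of Murasugi and Stoimenow [12].

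The next lemma is the inequality of Eremenko and Fryntov [10], which sharpens one of Obrechkoff, applied to $F$. Since the zeros of $F$ lie on the unit circle, a short proof can be included.

**Lemma 3.2.** *If $A\in\mathcal D_d$, then*
$$\sum_j(t-\varphi_j)_+\le\frac{dt^2}{2\pi},\qquad 0\le t\le\pi/2. \tag{3.1}$$

*Proof.* By Lemma 3.1,
$$\int_0^1\big(\ln|F(ye^{2it})|-\ln F(y)\big)\frac{dy}{y}\le0. \tag{3.2}$$
For $|u|\le\pi$ we have
$$\int_0^1\ln|1-ye^{2iu}|\,\frac{dy}y=-\sum_{k\ge1}\frac{\cos2ku}{k^2}=\pi|u|-u^2-\frac{\pi^2}6.$$
Thus the $j$-th pair of factors of $F$ contributes
$$\pi(|t-\varphi_j|+t-\varphi_j)-2t^2=2\pi(t-\varphi_j)_+-2t^2$$
to the left side of (3.2). Each factor $1+z=1-ze^{-i\pi}$ contributes $-t^2$. Adding the contributions gives (3.1). ∎

We now pass from the angles to the error. Define $\Gamma_\nu\in[0,\infty]$ by
$$\frac{\|\varepsilon^0\|_M}{\|\varepsilon^\nu\|_M}=\begin{cases}\cosh\Gamma_\nu,&\nu\text{ even},\\ \sinh\Gamma_\nu,&\nu\text{ odd}.\end{cases} \tag{3.3}$$
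For even $\nu$ the ratio is at least 1, by Lemma 2.1 with $q=1$. The proof of the following lemma adapts the argument for the Totik–Widom bound in [5] to an interval with finitely many outlying points.

**Lemma 3.3.** *Let $A$ satisfy (2.2). Then for every $a>0$,*
$$\Gamma_\nu\ge\nu a-2\sum_j\sqrt{(a^2-\varphi_j^2)_+}. \tag{3.4}$$

*Proof.* Put $h=1/\sinh a$.

*Step 1: a potential identity.* Let $\psi(w)=\frac h2(w+w^{-1})$ and $w_0=-ie^{-a}$, so that $\psi(w_0)=i$. Let $\omega$ be the image under $\psi$ of the Poisson measure of $w_0$ on the unit circle. It is a probability measure on $[-h,h]$.

Every real $x$ equals $\psi(v)$ for some $v$ with $0<|v|\le1$, and
$$|\psi(w)-x|=\frac{h}{2|v||w|}\,|w-v|\,|1-vw|.$$
On the unit circle $|w-v|=|1-\bar vw|$. Poisson's formula for $\ln|1-\bar vw|$ and $\ln|1-vw|$ therefore gives
$$\ln|i-x|-\int\ln|s-x|\,d\omega(s)=a-G(x),\qquad G(x)=\ln\Big|\frac{1-\bar vw_0}{w_0-v}\Big|. \tag{3.5}$$

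If $|x|\le h$, then $|v|=1$ and $G(x)=0$. If $|x|=h\cosh\beta$ with $\beta>0$, then $v=\pm e^{-\beta}$ and
$$e^{2G}=\frac{\cosh(a+\beta)}{\cosh(a-\beta)},\qquad\text{that is,}\qquad \tanh G=\tanh a\tanh\beta.$$
So $G$ is even, nonnegative, and nondecreasing in $|x|$.

For $x=\cot\varphi>h$ we have $\tanh^2\beta=1-h^2\tan^2\varphi$, and the last identity becomes $\cosh G=\cosh a\cos\varphi$. Hence
$$\cosh a=\frac{\cosh G}{\cos\varphi}\ge\cosh G\cosh\varphi\ge\cosh\sqrt{G^2+\varphi^2}.$$
The first inequality follows by integrating $\tan\ge\tanh$. The second follows by comparing power series, because $\binom{2k}{2l}\ge\binom kl$. Consequently, for every $j$,
$$G(s_j)\le\sqrt{(a^2-\varphi_j^2)_+}. \tag{3.6}$$

*Step 2: an extremal polynomial.* Let $X=[-h,h]\cup\{\pm s_1,\dots,\pm s_J\}$. Take the real monic polynomial of degree $\nu$ with least maximum modulus on $X$, and divide it by that maximum. Call the result $p$. Since the minimizer is unique and $X=-X$, $p$ has the parity of $\nu$.

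By the alternation theorem [5, Theorem 3.1], there are points $\xi_0>\dots>\xi_\nu$ in $X$ with $p(\xi_k)=(-1)^k$. For $0<\theta<\pi$, the zeros of $p-\cos\theta$ are therefore real numbers $x_k\in(\xi_k,\xi_{k-1})$, $1\le k\le\nu$.

If $x_k>h$, then $\xi_0,\dots,\xi_{k-1}$ are $k$ distinct points among the $s_j$, so $x_k<s_k$. The same reasoning applies to the zeros below $-h$. Thus $\sum_kG(x_k)\le2\sum_jG(s_j)$. Summing (3.5) over the zeros gives
$$\ln|p(i)-\cos\theta|-\int\ln|p(s)-\cos\theta|\,d\omega(s)\ge\nu a-2\sum_jG(s_j). \tag{3.7}$$

We average over $\theta$, using the classical formula
$$\frac1\pi\int_0^\pi\ln|z-\cos\theta|\,d\theta=g(z)-\ln2,\qquad g(z)=\ln\big|z+\sqrt{z^2-1}\big|,$$
with the root chosen so that $g\ge0$. The order of integration can be changed because the integrand is bounded above. Since $g=0$ on $[-1,1]$ and $|p|\le1$ on $[-h,h]$, we get
$$\gamma\equiv g(p(i))\ge\nu a-2\sum_jG(s_j). \tag{3.8}$$

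*Step 3: comparison with the iteration.* By (3.6) and (3.8), it remains to prove $\Gamma_\nu\ge\gamma$. We may assume $\gamma>0$.

For even $\nu$, $p(i)$ is real and $|p(i)|=\cosh\gamma$. For odd $\nu$, it is purely imaginary and $|p(i)|=\sinh\gamma$. In both cases $q(\mu)=p(i\mu)/p(i)$ belongs to $\mathcal P_\nu$ and satisfies $q(-1)=(-1)^\nu$.

Every eigenvalue $\mu$ of $T$ has $i\mu\in X$. As $T$ is skew-adjoint,
$$\|q(T)\varepsilon^0\|_M\le\|\varepsilon^0\|_M/|p(i)|.$$
Lemma 2.1 and (3.3) give $\Gamma_\nu\ge\gamma$. ∎

Taking $h=\Lambda$ in (3.8) recovers (2.5). Averaging over $a$ instead removes $\Lambda$ from the estimate.

**Theorem 3.1.** *Let $A\in\mathcal D_d$; in particular, $A$ may be any matrix in $\mathcal S_{d+1}$. Then for all $b\in\mathcal R(A)$, all $x^0$ and all $\nu\ge1$, the CGW method satisfies*
$$\|\varepsilon^\nu\|_M\le\frac{2r_\nu^{\nu/2}}{1+(-1)^\nu r_\nu^{\nu}}\,\|\varepsilon^0\|_M,\qquad r_\nu=e^{-0.86\,\nu/d}. \tag{3.9}$$
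*For even $\nu$ the factor is at most $2e^{-0.43\,\nu^2/d}$.*

*Proof.* We must show that $\Gamma_\nu\ge0.43\,\nu^2/d$. By Lemma 2.1 we may assume $\nu<d$.

For $t,\varphi>0$,
$$\int_0^{\pi/2}\sqrt{(t^2-\varphi^2\sec^2u)_+}\;du=\frac\pi2(t-\varphi)_+. \tag{3.10}$$
Indeed, both sides vanish for $\varphi\ge t$. For $\varphi<t$, the substitution $y=\varphi\tan u$ shows that the derivative of the left side in $\varphi$ is
$$-\int_0^{\sqrt{t^2-\varphi^2}}\frac{dy}{\sqrt{t^2-\varphi^2-y^2}}=-\frac\pi2.$$

Set $\theta=6/5$ and $t=\theta\nu/d<\pi/2$. Apply (3.4) with $a=t\cos u$, divide by $\cos u$, and integrate over $0\le u\le\theta$. By (3.10) and (3.1),
$$\Gamma_\nu\int_0^\theta\frac{du}{\cos u}\ \ge\ \nu t\theta-\pi\sum_j(t-\varphi_j)_+\ \ge\ \nu t\theta-\frac{dt^2}2=\frac{\theta^2\nu^2}{2d}.$$
Since $\sin(6/5)<0.93204$,
$$2\int_0^\theta\frac{du}{\cos u}=\ln\frac{1+\sin\theta}{1-\sin\theta}<3.348.$$
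Finally, $1.44/3.348>0.43$. ∎

For unweighted graphs there is also a bound in terms of the number of arcs. Let $\mathcal E_m$ be the set of Laplacians of connected loopless Eulerian directed multigraphs with $m\ge2$ arcs. Here $a_{kk}$ is the out-degree of $k$, and $-a_{kl}$ is the number of arcs from $k$ to $l$. These matrices are RCDD, and $C_m\in\mathcal E_m$.

**Theorem 3.2.** *If $A\in\mathcal E_m$, then (3.9) also holds with $r_\nu=e^{-\nu/m}$.*

*Proof.* List the vertices of an Euler tour as $v_1,\dots,v_m$, so that its arcs run from $v_k$ to $v_{k-1}$, with indices modulo $m$. Put $(Vx)_k=x_{v_k}$. Then $A=V^TC_mV$, and $Vx$ is constant exactly when $x$ is constant.

Modulo constants, the Hermitian pencil $(iN,M)$ of $A$ is thus a restriction of the pencil of $C_m$. The Courant–Fischer theorem gives $s_j\le\cot(\pi j/m)$, that is, $\varphi_j\ge\pi j/m$. Hence
$$\sum_j\sqrt{(a^2-\varphi_j^2)_+}\le\frac m\pi\int_0^a\sqrt{a^2-y^2}\,dy=\frac{ma^2}4.$$
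With $a=\nu/m$, (3.4) yields $\Gamma_\nu\ge\nu^2/(2m)$. ∎

## §4. Lower Bounds for Polynomial Acceleration of the CGW Splitting

In this section the acceleration polynomial is arbitrary. For the cycle with a point source, the least possible error can be computed at every step.

**Theorem 4.1.** *Let $A=C_n$, $d=n-1$, $b=e_n-e/n$ and $x^0=0$. Then for $0\le\nu<d$,*
$$\min_{q\in\mathcal P_\nu}\frac{\|q(T)\varepsilon^0\|_M}{\|\varepsilon^0\|_M}=\prod_{k=1}^\nu\Big(\frac{d-k}{d+1+k}\Big)^{1/2}\ge\exp\Big(-\frac{\nu(\nu+2)}{2(d-\nu)}\Big). \tag{4.1}$$

*Proof.* The operators $T$ and $C_n$ commute on $e^\perp$, and $C_n\varepsilon^0=-b$. By (2.6), the ratio in (4.1) equals $\|q(T)b\|_2/\|b\|_2$.

Let $\Pi_k\subset E^n$ consist of the values at $1,\dots,n$ of the polynomials of degree $\le k$. Suppose $y=e_n+f$ is orthogonal to $e$, where $f$ has exact degree $k<d$. Put $w=Ty-e_n$. Since $Pe_n=e_1$, (2.6) gives
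$$(I-P)w=(I+P)f+2e_1.$$
Thus $w_l-w_{l-1}=f_l+f_{l-1}$ for $2\le l\le n$, and $w$ is a polynomial of exact degree $k+1$.

Starting from $y=b$, we find that $T^kb-e_n$ has exact degree $k$. It follows that
$$\{q(T)b:\ q\in\mathcal P_\nu\}=(e_n+\Pi_\nu)\cap e^\perp.$$
The shortest vector of $e_n+\Pi_\nu$ is orthogonal to $\Pi_\nu$, and so to $e$. Hence the minimum in (4.1) is $(\Delta_\nu/\Delta_0)^{1/2}$, where $\Delta_\nu$ is the squared distance from $e_n$ to $\Pi_\nu$.

Let $t_k$ be Chebyshev's orthogonal polynomials on $n$ equally spaced points [13, §2.8]. At either endpoint $|t_k|=(n-1)\cdots(n-k)$, and
$$\|t_k\|_2^2=\frac{n(n^2-1^2)\cdots(n^2-k^2)}{2k+1}.$$
With $\Delta_{-1}=1$, this gives
$$\Delta_{k-1}-\Delta_k=\frac{(2k+1)(n-1)\cdots(n-k)}{n(n+1)\cdots(n+k)}.$$
By induction,
$$\Delta_\nu=\prod_{k=0}^\nu\frac{n-1-k}{n+k},$$
which proves the equality in (4.1). The inequality follows by summing $\ln\frac{d+1+k}{d-k}\le\frac{2k+1}{d-\nu}$ over $1\le k\le\nu$. ∎

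For a class $\mathcal C$ of matrices, let $K(\mathcal C,\eta)$ be the largest number of CGW steps needed to reach $\|\varepsilon^\nu\|_M\le\eta\|\varepsilon^0\|_M$, over all $A\in\mathcal C$, $b\in\mathcal R(A)$ and $x^0$. Let $K_*(\mathcal C,\eta)$ be the same quantity when the best polynomial acceleration is chosen for each problem.

**Corollary.** *Let $0<\eta\le1/2$ and $L=\ln(1/\eta)$. For $\mathcal C=\mathcal D_d$ and for $\mathcal C=\mathcal S_{d+1}$,*
$$\min\{d/2,\sqrt{dL/3}\}\le K_*\le K\le\min\{d,\ 2+1.525\sqrt{d(L+\ln2)}\}. \tag{4.2}$$
*If $L\to\infty$ and $L/d\to0$, then*
$$(\sqrt2-o(1))\sqrt{dL}\le K_*\le K\le(1.525+o(1))\sqrt{dL}. \tag{4.3}$$
*For $\mathcal C=\mathcal E_m$, if $L\to\infty$ and $L/m\to0$, both $K_*$ and $K$ equal $(1+o(1))\sqrt{2mL}$.*

*Proof.* The upper bounds follow from Lemma 2.1 and from Theorems 3.1 and 3.2 at even steps, since $0.43^{-1/2}<1.525$.

Let $\nu\ge1$ be the least number of steps for the problem in Theorem 4.1. If $\nu<d$, then
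$$\nu(\nu+2)\ge2(d-\nu)L.$$
For $\nu\le d/2$ this gives $3\nu^2\ge dL$, which proves (4.2). In the asymptotic range the upper bound gives $\nu=o(d)$, and then $\nu\ge(1-o(1))\sqrt{2dL}$. This proves (4.3), and also the last assertion because $C_m\in\mathcal E_m$. ∎

By (4.1), the constant $0.43$ in Theorem 3.1 cannot be replaced by any number larger than $1/2$. We have not determined its best value, either for $\mathcal D_d$ or for $\mathcal S_{d+1}$.

We end with two further limits. The first shows that the improvement requires polynomials that adapt to the problem. On $\mathcal S_n$, a semi-iterative method with coefficients depending only on $n$ and $\nu$ cannot beat the rate that (2.5) gives for the cycle.

**Theorem 4.2.** *For $n\ge3$ and every $q\in\mathcal P_\nu$ there are $A\in\mathcal S_n$ and $\varepsilon^0\ne0$ such that*
$$\|q(T)\varepsilon^0\|_M\ge\Big(\frac{1-\sin(\pi/n)}{1+\sin(\pi/n)}\Big)^{\nu/2}\|\varepsilon^0\|_M. \tag{4.4}$$

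*Proof.* Put $h=\cot(\pi/n)$. For $0\le\tau\le1$, the matrix
$$\tfrac{1+\tau}2C_n+\tfrac{1-\tau}2C_n^T$$
belongs to $\mathcal S_n$, and its iteration matrix has the eigenvalues $\pm i\tau h$. A real $\varepsilon^0$ in the corresponding invariant subspace gives the error ratio $|q(i\tau h)|=|q(-i\tau h)|$. Bernstein's inequality for the growth of a polynomial off an interval gives
$$1=|q(1)|\le\Big(\frac{1+\sqrt{1+h^2}}h\Big)^\nu\max_{|s|\le h}|q(is)|.$$
Choosing $\tau$ at the maximum yields (4.4). ∎

The second shows that singularity cannot be dropped from the definition of $\mathcal S_n$.

**Theorem 4.3.** *Let $n$ be even and $0<\eta<1$. There are a nonsingular irreducible M-matrix of order $n$ with positive definite symmetric part, and a vector $\varepsilon^0$, such that*
$$\|q(T)\varepsilon^0\|_M>\eta\|\varepsilon^0\|_M\qquad\text{for all }q\in\mathcal P_{n-1}.$$

*Proof.* For $0<\varphi<\pi/2$, the matrix
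$$\begin{pmatrix}1&-2\cos\varphi\\0&1\end{pmatrix}$$
has positive definite symmetric part, and its iteration matrix has the eigenvalues $\pm i\cot\varphi$. Take a direct sum of such blocks for which $T$ has the eigenvalues $\pm i\tau^j$, $1\le j\le n/2$, with $\tau>1$.

Let $\ell_\mu$ be the Lagrange basis polynomials for the eigenvalues $\mu$ of $T$, and put $\lambda=\sum_\mu|\ell_\mu(1)|$. For $\mu=\pm i\tau^j$,
$$|\ell_\mu(1)|=\frac{\sqrt{1+\tau^{2j}}}{2\tau^j}\prod_{k\ne j}\frac{1+\tau^{2k}}{|\tau^{2k}-\tau^{2j}|}.$$
As $\tau\to\infty$, this tends to $1/2$ for $j=1$ and to $0$ for $j>1$. Fix $\tau$ with $\lambda<1/\eta$.

Now subtract a small positive number from every off-diagonal entry of $A$. By continuity, $M$ stays positive definite, the eigenvalues of $T$ stay simple, and the new value of $\lambda$ is still below $1/\eta$. The new matrix has negative off-diagonal entries and eigenvalues with positive real part. It is therefore an irreducible nonsingular M-matrix.

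Choose $\varepsilon^0$ whose component along the eigenvector for $\mu$ has squared $M$-norm $|\ell_\mu(1)|$. Conjugate eigenvalues receive equal weights, so $\varepsilon^0$ can be taken real. Then $\|\varepsilon^0\|_M^2=\lambda$. For $q\in\mathcal P_{n-1}$, interpolation and the Cauchy–Schwarz inequality give
$$1=\Big|\sum_\mu\ell_\mu(1)q(\mu)\Big|\le\lambda^{1/2}\|q(T)\varepsilon^0\|_M.$$
Hence the error ratio is at least $1/\lambda>\eta$. ∎

Adding a zero row and column to this matrix gives a singular reducible M-matrix that satisfies (2.2) and has the same behaviour. So irreducibility cannot be dropped either.
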